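\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.85in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Universality of Eigenvalue Fluctuations for Sums of\\ Independent Bounded Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
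We study smooth linear eigenvalue statistics of a sum of independent bounded Hermitian random matrices, where the entries of each summand may depend on one another in any way. We show that the centered statistic is close in law to an explicit sum of quadratic polynomials of the individual summands, plus an independent Gaussian variable whose variance depends only on the mean and the covariances. The error bound is non-asymptotic and is useful as soon as the standard deviation exceeds an explicit parameter of the model. No decay of correlations is assumed, so Wigner, band and Toeplitz matrices are covered by one statement. As an application, we prove a corrected form of Rajasekaran's universality conjecture. For generalized Toeplitz, circulant and Hankel matrices with sub-Gaussian entries, the trace of a fixed even power is asymptotically normal in distribution whenever its variance exceeds a power of $\log n$. This can fail when the variance has order $\log^2 n$.
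\end{abstract}

\section{Introduction}

Let $X$ be an $n\times n$ Hermitian random matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. This paper concerns the linear eigenvalue statistics
\[
\Tr f(X)=\sum_{j=1}^n f(\lambda_j).
\]
We ask which features of the law of $X$ determine their fluctuations when the entries are neither Gaussian nor weakly dependent.

Central limit theorems for these statistics have mostly been proved one model at a time. See \cite{KKP,LP} for Wigner matrices, \cite{AZ,AJS} for band matrices and variance profiles, \cite{ST} for sparse graphs, \cite{DMB} for Gaussian block matrices, and \cite{Cha09,LSW,KMS24} for Toeplitz and other patterned matrices. Two general results allow dependent non-Gaussian entries. Schenker and Schulz-Baldes \cite{SS} treat polynomial $f$ when the entries fall into independent classes of size $n^{o(1)}$. Erd\H{o}s and Lee \cite{EL} prove a mesoscopic theorem under summability conditions on the cumulants, with each entry depending on at most $n^{1/2-\mu}$ others.

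Rajasekaran \cite{Raj}, extending a model of Friesen and L\"owe \cite{FL}, considered matrices with independent diagonals and general correlations along each diagonal. These range from Wigner matrices to Toeplitz matrices. For Gaussian entries he proved a central limit theorem for traces of powers when the correlations are bounded below, or are $o(n^{-1/3})$. His Conjecture 6.3 asks for the same conclusion with sub-Gaussian entries and arbitrary dependence along the diagonals. The difficulty is that such a matrix has no usable description in terms of independent scalar variables.

It is, however, a sum of independent random \emph{matrices}. For such sums, Brailovskaya and van Handel \cite{BvH} showed that the spectrum and the mean spectral distribution are close to those of a Gaussian matrix with the same mean and covariance, provided the summands are small; see also \cite{Tro26}. Their principle does not describe the fluctuations of $\Tr f(X)$. Nor can it extend to them verbatim, since fourth moments enter the variance already for Wigner matrices. Our main result is a universality principle for the fluctuations which identifies the non-universal part.

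\begin{definition}\label{def:sum}
An \emph{independent sum} is a matrix $X=A+\sum_{i=1}^m Z_i$, where $A$ is a deterministic Hermitian $n\times n$ matrix and the $Z_i$ are independent centered Hermitian random matrices with
\begin{equation}\label{eq:norm}
\Big\|\sum_i\E Z_i^2\Big\|\le 1,\qquad \|Z_i\|\le R\le 1\quad\text{a.s.}
\end{equation}
Its \emph{Gaussian model} is $G=A+\sum_iG_i$, where the $G_i$ are independent centered Gaussian Hermitian matrices and $G_i$ has the same covariance as $Z_i$.
\end{definition}

Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ will be the unnormalized Hilbert--Schmidt norm. Put
\[
\rho=\max_i\operatorname{ess\,sup}\|Z_i\|_2,\qquad
v^2=\sup_{\|B\|_2\le1}\sum_i\E|\Tr BZ_i|^2,\qquad
\Gamma=\sup_{\|B\|_2\le1}\sum_i|\Tr BZ_i|^2 .
\]
Thus $v^2$ is the norm of the covariance matrix of the entries, as in \cite{BBvH}. Let $\kappa$ be any number such that
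\[
\text{either}\quad \kappa\ge v+\rho\sqrt{\log 3n},\qquad\text{or}\quad \Gamma\le\kappa^2\ \text{a.s.}
\]
In both cases $v,\rho\le\kappa$. If the summands occupy disjoint sets of entries, one may take $\kappa=\rho$. Our error parameter is
\[
\delta=\kappa\,(\kappa+R\sqrt n).
\]

\begin{definition}\label{def:word}
A \emph{word} is a function $P(X)=B_0e^{\ii t_1X}B_1\cdots e^{\ii t_kX}B_k$, where the $t_j$ are real and the $B_j$ are deterministic with $\|B_j\|\le1$. Its \emph{length} is $|P|=\sum_j|t_j|$. A \emph{smooth statistic of weight at most $L$} is a real-valued function on Hermitian matrices of the form
\[
F(X)=\int\Tr P(X)\,\pi(dP),\qquad \int(1+|P|)^6\,|\pi|(dP)\le L,
\]
where $\pi$ is a complex measure on words.
\end{definition}

The main example is $\Tr f(X)$ with $f$ real and in $C_c^7(\mathbb R)$. By Fourier inversion its weight depends only on $f$. The definition also includes $\operatorname{Re}\Tr(B_1f_1(X)\cdots B_kf_k(X))$, which will let us treat non-Hermitian matrices.

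Given $F$, define
\begin{equation}\label{eq:q}
\begin{gathered}
q_i(y)=\E\, DF(G)[y]+\tfrac12\E\, D^2F(G)[y,y],\\
\Lambda=\sum_i\big(q_i(Z_i)-\E q_i(Z_i)\big),\qquad
V=\Var F(G)-\sum_i\Var q_i(G_i).
\end{gathered}
\end{equation}
The polynomial $q_i$ is the same for every $i$; the index only records the summand to which it is applied. Both $q_i$ and $V$ depend on the model only through $A$ and the covariances of the summands.

\begin{theorem}\label{thm:main}
Let $X$ be an independent sum and let $F$ be a smooth statistic of weight at most $L$. Write $\sigma^2=\Var F(X)$, and let $\xi\sim N(0,1)$ be independent of $\Lambda$. Then $V\ge0$ and
\begin{equation}\label{eq:mainvar}
\big|\sigma-\sqrt{\Var\Lambda+V}\big|\le CL\delta .
\end{equation}
If $\sigma>0$, then for every $g\in C^3(\mathbb R)$ with $|g'|,|g''|,|g'''|\le1$,
\begin{equation}\label{eq:mainlaw}
\left|\E g\Big(\frac{F(X)-\E F(X)}{\sigma}\Big)-\E g\Big(\frac{\Lambda+\sqrt V\xi}{\sigma}\Big)\right|\le \frac{CL\delta}{\sigma}.
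\end{equation}
The constant $C$ is universal.
\end{theorem}

Above the scale $L\delta$, then, everything that is not determined by the mean and the covariances is contained in $\Lambda$, a sum of independent scalar variables. In particular, normality reduces to the classical central limit theorem.

\begin{corollary}\label{cor:clt}
Consider a sequence of models and statistics as in Theorem \ref{thm:main}. Suppose that $L\delta=o(\sigma)$, and that $\E\,DF(G)[y]=o(\sigma)$ uniformly over $y$ in the supports of the $Z_i$. Then $(F(X)-\E F(X))/\sigma$ converges in distribution to $N(0,1)$. The second hypothesis holds automatically if $A=0$ and $F=\Tr f$ with $f$ even.
\end{corollary}

\begin{remark}
Here are some values of $\delta$ for models with bounded entries, scaled so that \eqref{eq:norm} holds.
\begin{itemize}
\item For Wigner matrices $\delta=O(n^{-1/2})$, while $\sigma$ typically has order one.
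\item For band matrices of width $k$, or Erd\H{o}s--R\'enyi graphs of mean degree $k\le n/2$, we have $\delta=O(\sqrt n/k)$. The typical order of $\sigma$ is $\sqrt{n/k}$, so $k$ may diverge arbitrarily slowly.
\item Suppose the entries, scaled by $n^{-1/2}$, fall into independent classes of size at most $\ell$, each with boundedly many entries in a row. Then $\delta=O(\sqrt{\ell/n})$. This tends to zero for all $\ell=o(n)$, compared with $\ell=n^{o(1)}$ in \cite{SS}.
\item For matrices with independent diagonals $\delta=O(1)$, while $\sigma$ can be as large as $\sqrt n$. Here $v$ need not be small, and the free model of \cite{BBvH} need not describe the spectrum.
\end{itemize}
\end{remark}

\begin{remark}\label{rem:series}
Suppose that $Z_i=x_iA_i$, with $A_i$ deterministic, $\E x_i^2=1$ and $|x_i|\le b$. Then one may take $\kappa=bv$. With $\alpha_i=\E\,DF(G)[A_i]$ and $\beta_i=\E\,D^2F(G)[A_i,A_i]$, we have
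\[
\Var\Lambda+V=\Var F(G)+\sum_i\Big(\alpha_i\beta_i\,\E x_i^3+\tfrac14\beta_i^2\,(\E x_i^4-3)\Big).
\]
The fourth cumulant corrections found for Wigner matrices in \cite{KKP,LP} and for Toeplitz matrices in \cite{LSW} thus have a common form, valid for any coefficients $A_i$.
\end{remark}

\subsection{Generalized Patterned Matrices}

\begin{definition}
Give the position $(a,c)\in\{1,\dots,n\}^2$ one of the labels
\[
|c-a|,\qquad c-a\bmod n,\qquad \operatorname{dist}(c-a,n\mathbb Z),\qquad a+c,\qquad a+c\bmod n .
\]
Positions with the same label form a \emph{class}. Let $Y_n=n^{-1/2}(x_{ac})$, where the $x_{ac}$ are real and centered and different classes are independent. The joint law within a class is arbitrary and may depend on $n$. According to the labelling, $Y_n$ is a \emph{generalized Toeplitz, circulant, symmetric circulant, Hankel} or \emph{reverse circulant} matrix.
\end{definition}

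This includes the five models of \cite{Raj}. The symmetry imposed there on two of them is a particular kind of dependence within classes.

\begin{theorem}\label{thm:pattern}
Let $Y_n$ be one of these matrices, and assume that $\P(|x_{ac}|>t)\le2e^{-t^2/K^2}$ for a fixed $K$. Fix an integer $p\ge2$ and let $W_n=\Tr Y_n^p$. If $p$ is odd and the model is one of the first three, assume also that the main diagonal is a Gaussian vector (possibly zero). If
\begin{equation}\label{eq:varcond}
\Var(W_n)/(\log n)^{4p}\to\infty,
\end{equation}
then $(W_n-\E W_n)/\sqrt{\Var W_n}$ converges in distribution to $N(0,1)$.

Condition \eqref{eq:varcond} holds if all covariances within each class are at least a fixed $\gamma>0$, $p\ge3$, and $p$ is even in the last two models.
\end{theorem}

\begin{remark}
Conjecture 6.3 of \cite{Raj} is false as stated, and each of our three changes to it is needed in some form. Convergence in total variation is impossible for discrete entries. For odd $p$, a non-Gaussian main diagonal gives a non-Gaussian limit already for ordinary Toeplitz matrices \cite{LSW}. Finally, Example \ref{ex:poisson} has variance of order $\log^2n$ and a Poisson limit. We do not claim that the exponent $4p$ is optimal.
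\end{remark}

The proof of Theorem \ref{thm:main} has two parts. First, we show that the terms of order at least two in the Hoeffding decomposition of $F(X)$ behave as an independent Gaussian variable. The idea of controlling normality by the operator norm of a second derivative is Chatterjee's \cite{Cha09}; see \cite{Cha08} for his method on general product spaces. We reveal the summands in random order and show that the resulting martingale accumulates variance at an almost deterministic rate, in the spirit of \cite{EMZ}. Second, we write the variance of this Gaussian variable as a squared norm of the Hessian of $F$, and show that this norm is universal. This uses a Lindeberg replacement in random order, a device also used in \cite{DZ}.

Section \ref{sec:first} collects tools and proves the abstract normal approximation. Section \ref{sec:diff} checks its hypotheses for smooth statistics. Section \ref{sec:comp} compares $X$ with its Gaussian model and proves Theorem \ref{thm:main} and Corollary \ref{cor:clt}. Theorem \ref{thm:pattern} is proved in Section \ref{sec:pattern}. Section \ref{sec:limits} gives examples showing where universality stops.

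\section{First Steps and a Normal Approximation on Product Spaces}\label{sec:first}

Until Section \ref{sec:pattern}, $C$ denotes a universal constant, and by homogeneity we take $L=1$. We use three known results.

\begin{known}[Efron--Stein inequality, {\cite[Theorem 3.1]{BLM}}]
Let $\varphi$ be a square integrable function of independent variables, and let $\varphi^{(j)}$ be obtained by replacing the $j$th variable with an independent copy. Then $\Var\varphi\le\sum_j\E(\varphi-\varphi^{(j)})_+^2$.
\end{known}

\begin{known}[Russo's formula]
If $S\subset\{1,\dots,m\}$ contains each index independently with probability $t$, then $\frac{d}{dt}\E\varphi(S)=\sum_i\E[\varphi(S\cup\{i\})-\varphi(S\setminus\{i\})]$.
\end{known}

\begin{known}[Matrix Chernoff and Bernstein bounds, \cite{Tro12}]
If $Q_i$ are independent positive semidefinite $N\times N$ matrices with $\|Q_i\|\le1$, then $\E e^{\|\sum Q_i\|}\le Ne^{(e-1)\|\sum\E Q_i\|}$. Under \eqref{eq:norm}, both $\P(\|X-A\|\ge t)$ and $\P(\|G-A\|\ge t)$ are at most $2n\exp(-t^2/(2+2Rt/3))$.
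\end{known}

\begin{lemma}\label{lem:gram}
We have $\E(\Gamma-4\kappa^2)_+\le\rho^2/n^2$, $\E\Gamma\le5\kappa^2$, and $\sum_i\E\|Z_i\|_2^2\le\min(n,n^2v^2)$.
\end{lemma}

\begin{proof}
The first bound is trivial if $\Gamma\le\kappa^2$ a.s. Otherwise, note that $\Gamma$ is the norm of a sum of independent positive operators on a space of dimension $n^2$. Each has norm at most $\rho^2$, and the expected sum has norm $v^2$. Since $x_+\le e^x$,
\[
\E(\Gamma-4\kappa^2)_+\le\rho^2n^2e^{(2v^2-4\kappa^2)/\rho^2}\le\rho^2/n^2 .
\]
The second bound follows. For the third, take the trace in \eqref{eq:norm}, or apply the definition of $v$ to the $n^2$ matrix units.
\end{proof}

For the rest of this section, $Z_1,\dots,Z_m$ are arbitrary independent random elements with laws $\mu_i$, and $F$ is a bounded real function of them. Let $\E_i$ denote integration over $Z_i$, and put
\[
\nabla_iF(y)=F|_{Z_i=y}-\E_iF .
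\]
This does not depend on $Z_i$. We regard $\nabla F$ as a random element of $\mathcal H=\bigoplus_iL^2(\mu_i)$. Set
\[
h_i(y)=\E\nabla_iF(y),\qquad H=\sum_ih_i(Z_i),\qquad V_0=\Var F-\Var H .
\]
Thus $H$ is the first-order part of the Hoeffding decomposition of $F$, and $\Var H=\|h\|^2$. Let $Z'$ be an independent copy of $Z$. Let $d_j=\nabla F-(\nabla F)^{(j)}$ be the difference caused by replacing $Z_j$ with $Z_j'$. Its components are $d_{ij}(y)$, and $d_{jj}=0$.

\begin{proposition}\label{prop:clt}
Suppose that $\Var F\le1$ and
\begin{equation}\label{eq:hyp}
\E\sup_{\theta\in\mathcal H,\ \|\theta\|\le1}\sum_j\langle\theta,d_j\rangle^2\le\eta^2,\qquad
\sum_i\int\E\Big(\sum_jd_{ij}(y)^2-\eta^2\Big)_+\mu_i(dy)\le\eta^2 .
\end{equation}
If $|g''|,|g'''|\le1$ and $\xi\sim N(0,1)$ is independent of $Z$, then $|\E g(F-\E F)-\E g(H+\sqrt{V_0}\xi)|\le C\eta$.
\end{proposition}

\begin{proof}
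Let $S$ be as in Russo's formula and independent of $Z$. Put
\[
M_S=\E[F-\E F-H\mid S,Z_S],\qquad u=\E[\nabla F\mid S,Z_S]-h,\qquad w=w(t)=\E\|u\|^2 .
\]
The function $u_i$ depends neither on $Z_i$ nor on whether $i\in S$. It satisfies $\E u_i(y)=0$, $\int u_i\,d\mu_i=0$, and
\[
M_{S\cup\{i\}}-M_{S\setminus\{i\}}=u_i(Z_i).
\]
Russo's formula gives $\frac d{dt}\E M_S^2=w$, so $\int_0^1w\,dt=V_0\le1$.

\emph{Step 1: concentration of $u$.} View $u$ as a function of the independent pairs $(1_{j\in S},Z_j)$. Let $u^{(j)}$ use the $j$th pair from an independent copy $(S',Z')$. Then
\[
u-u^{(j)}=\E[d_j\mid S,S',Z_S,Z'_{S'}].
\]
The conditioning is the same for every $j$, and both expressions in \eqref{eq:hyp} are convex in $(d_j)$. By Jensen's inequality, \eqref{eq:hyp} therefore holds with $u-u^{(j)}$ in place of $d_j$.

For $u\ne0$ we have $\|u\|-\|u^{(j)}\|\le\langle u/\|u\|,u-u^{(j)}\rangle$. The Efron--Stein inequality thus gives $\Var\|u\|\le\eta^2$. It also gives $\E\langle h,u\rangle^2\le\eta^2$. Factoring $\|u\|^2-(\E\|u\|)^2$, we obtain
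\begin{equation}\label{eq:conc}
\E\big|\|u\|^2-w\big|\le4\eta\sqrt w,\qquad \E|\langle h,u\rangle|\le\eta .
\end{equation}

Next let $\zeta_i(y)=\E\big(\sum_j(u_i(y)-u_i^{(j)}(y))^2-\eta^2\big)_+$, so that $\sum_i\int\zeta_i\,d\mu_i\le\eta^2$. By Efron--Stein,
\begin{equation}\label{eq:single}
b_i(y):=\E u_i(y)^2\le\eta^2+\zeta_i(y),\qquad\text{and hence}\quad \E\|u_i\|^2\le2\eta^2 .
\end{equation}
Put $\omega(x)=\min(|x|,1)$ and $\psi(x)=|x|\omega(x)$. Since $(\psi(x)-\psi(x'))_+\le2\omega(x)|x-x'|$, Efron--Stein gives
\[
\Var\psi(u_i(y))\le4\eta^2b_i(y)+4\zeta_i(y).
\]
Also $(\E\psi(u_i(y)))^2\le b_i\min(b_i,1)\le\eta^2b_i+\zeta_i$. Therefore $\sum_i\int\E\psi(u_i)^2d\mu_i\le5\eta^2(1+w)$. Cauchy--Schwarz and \eqref{eq:single} now yield
\begin{equation}\label{eq:lyap}
\sum_i\int\E|u_i|\psi(u_i)\,d\mu_i\le3\eta(1+w),\qquad
\sum_i\int\E|u_i|\psi(h_i)\,d\mu_i\le\sum_i\int\big(\eta h_i^2+\sqrt{\zeta_i}\,|h_i|\big)d\mu_i\le2\eta .
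\end{equation}

\emph{Step 2: interpolation.} Define
\[
g_t(x)=\E g\big(x+(V_0-\E M_S^2)^{1/2}\xi\big),\qquad \Xi=H+M_S,\qquad J(t)=\E g_t(\Xi).
\]
We must bound $J(1)-J(0)$. Note that $\partial_tg_t=-\frac12wg_t''$ and $|g_t''|,|g_t'''|\le1$. Let $\Xi_i=H-h_i(Z_i)+M_{S\setminus\{i\}}$. The pair $(\Xi_i,u_i)$ is independent of $Z_i$, so
\[
J'(t)=\sum_i\E\int\big[g_t(\Xi_i+h_i+u_i)-g_t(\Xi_i+h_i)\big]d\mu_i-\tfrac12w\,\E g_t''(\Xi).
\]
For real $x,a,b$, we have $|g_t''(x+a)-g_t''(x)|\le2\omega(a)$ and $b^2\omega(a)\le|b|\psi(a)+|b|\psi(b)$. Taylor's formula therefore gives
\[
\big|g_t(x+a+b)-g_t(x+a)-bg_t'(x)-(ab+\tfrac12b^2)g_t''(x)\big|\le C|b|\big(\psi(a)+\psi(b)\big).
\]
Take $a=h_i$ and $b=u_i$. The term containing $g_t'$ integrates to zero. By \eqref{eq:lyap}, the sum in $J'(t)$ equals
\[
\sum_i\E\, g_t''(\Xi_i)\big(\langle h_i,u_i\rangle+\tfrac12\|u_i\|^2\big)
\]
up to an error of at most $C\eta(1+w)$.

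We now replace $\Xi_i$ by $\Xi$. Since $|\Xi-\Xi_i|\le|h_i(Z_i)|+|u_i(Z_i)|$, the cost is at most
\begin{align*}
&2\sum_i\E\Big(\|h_i\|+\int\omega(u_i)d\mu_i\Big)\big(\|h_i\|\|u_i\|+\|u_i\|^2\big)\\
&\qquad\le2\sum_i\E\Big(\|h_i\|^2\|u_i\|+2\|h_i\|\|u_i\|^2+\int|u_i|\psi(u_i)d\mu_i\Big).
\end{align*}
Here we used $\int u_i^2\int\omega(u_i)\le\int u_i^2\omega(u_i)$, which holds because both functions increase with $|u_i|$. By \eqref{eq:single} and Cauchy--Schwarz, the first two terms sum to at most $C\eta(1+\sqrt w)$. The third is covered by \eqref{eq:lyap}.

What remains of $J'(t)$ is $\E\, g_t''(\Xi)\big(\langle h,u\rangle+\frac12(\|u\|^2-w)\big)$, and \eqref{eq:conc} bounds it. Altogether $|J'(t)|\le C\eta(1+w(t))$. Integrating over $t$ finishes the proof.
\end{proof}

We also need a formula for $V_0$. Let $\Psi$ be a function of $Z$ with values in a Hilbert space, with Hoeffding decomposition $\Psi=\sum_{I\subset\{1,\dots,m\}}\Psi_I$. The noise operator
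\[
T_r=\prod_i\big(r+(1-r)\E_i\big)
\]
multiplies $\Psi_I$ by $r^{|I|}$. Define a norm by
\[
\tn\Psi^2=\int_0^1(1-t)\,\E\|T_{\sqrt t}\Psi\|^2\,dt,\qquad\text{so that}\quad\tn\Psi^2\le\E\|\Psi\|^2 .
\]
Let $\nabla^2F=(\nabla_i\nabla_jF)_{i\ne j}$, which takes values in $\mathcal K=\bigoplus_{i\ne j}L^2(\mu_i\otimes\mu_j)$. Then
\[
\E\|T_{\sqrt t}\nabla^2F\|^2=\sum_{|I|\ge2}|I|(|I|-1)t^{|I|-2}\,\E F_I^2 .
\]
Since $\int_0^1(1-t)k(k-1)t^{k-2}dt=1$ for $k\ge2$, it follows that
\begin{equation}\label{eq:V0}
V_0=\tn{\nabla^2F}^2 .
\end{equation}

\section{Bounding the Second Differences of a Smooth Statistic}\label{sec:diff}

Cut a word $P$ at the point where the length to the left equals $s$. This gives two words $P_s^-$ and $P_s^+$ of total length $|P|$. After a factor $\pm\ii$ is absorbed into one of them, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
P(X+U)-P(X)=\int_0^{|P|}P_s^-(X+U)\,U\,P_s^+(X)\,ds=\int_0^{|P|}P_s^-(X)\,U\,P_s^+(X+U)\,ds .
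\end{equation}
It follows that $D^kP(X)[U_1,\dots,U_k]$ is an integral, of total mass $|P|^k$, of products
\[
P_0(X)\,U_{j_1}\,P_1(X)\cdots U_{j_k}\,P_k(X).
\]
Here $(j_1,\dots,j_k)$ is a permutation, the words have total length $|P|$, and the measure does not depend on $X$ or on the $U_j$. In particular, for $k=2,3$ and every Hermitian $X$,
\begin{equation}\label{eq:deriv}
D^kF(X)[\,\cdot\,,U_2,\dots,U_k]=\Tr(B\,\cdot\,)\quad\text{with}\quad\|B\|_2\le\|U_2\|_2\prod_{l\ge3}\|U_l\| .
\end{equation}

For $i\ne j$ let $X_{(ij)}=X-Z_i-Z_j$, and define
\[
\Delta_{ij}(y,y')=F(X_{(ij)}+y+y')-F(X_{(ij)}+y)-F(X_{(ij)}+y')+F(X_{(ij)}).
\]

\begin{lemma}\label{lem:second}
Let $Z,Z',Z''$ be independent copies of the sequence of summands, with $X$ built from $Z$. Let $Y,Y'$ be any two different ones among these three sequences. Then
\[
\E\sum_{i\ne j}\big|\Delta_{ij}(Y_i,Y_j')-D^2F(X)[Y_i,Y_j']\big|^2\le C\kappa^2R^2n .
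\]
\end{lemma}

\begin{proof}
Put $U_i=\alpha Y_i-Z_i$, $U_j'=\beta Y_j'-Z_j$, and $\phi_{ij}(\cdot)=D^2F(\cdot)[Y_i,Y_j']$. Then $\Delta_{ij}(Y_i,Y_j')$ is the average of $\phi_{ij}(X+U_i+U_j')$ over $\alpha,\beta\in[0,1]$. It suffices to treat fixed $\alpha,\beta$. Write
\begin{align*}
\phi_{ij}(X+U_i+U_j')-\phi_{ij}(X)={}&[\phi_{ij}(X+U_i)-\phi_{ij}(X)]+[\phi_{ij}(X+U_j')-\phi_{ij}(X)]\\
&+\int_0^1\!\!\int_0^1D^4F(X+aU_i+bU_j')[Y_i,U_i,Y_j',U_j']\,da\,db .
\end{align*}
By \eqref{eq:deriv}, the first bracket is $\Tr(B_iY_j')$, where $B_i$ does not depend on $j$ and $\|B_i\|_2\le2R\|Y_i\|_2$. The sum of its squares is at most $4R^2\,\Gamma(Y')\sum_i\|Y_i\|_2^2$. Since $Y$ and $Y'$ are independent, Lemma \ref{lem:gram} bounds the expectation by $20\kappa^2R^2n$. The second bracket is handled in the same way.

Consider the contribution of a word of length $l$ to the last term. It is an integral, of mass $l^4$, of traces containing four factors separated by words. In cyclic order, some factor $W_i\in\{Y_i,U_i\}$ is followed by a factor $W_j'\in\{Y_j',U_j'\}$. Let $P$ be the word between them. Bounding the other two factors by $2\rho$ and $2R$, we see that the trace has modulus at most
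\[
4\rho R\,\|W_i\,P(X+aU_i+bU_j')\,W_j'\|_2 .
\]
We remove the dependence of the word on $i$ and $j$. The two forms of \eqref{eq:duhamel} give
\begin{align*}
\|W_iP(X+aU_i+bU_j')W_j'\|_2&\le\|W_iP(X+aU_i)W_j'\|_2+2R\int_0^{|P|}\|W_iP_s^-(X+aU_i)U_j'\|_2\,ds,\\
\|W_iP(X+aU_i)W_j'\|_2&\le\|W_iP(X)W_j'\|_2+2R\int_0^{|P|}\|U_iP_s^+(X)W_j'\|_2\,ds .
\end{align*}
Apply the second inequality to each term of the first. This leaves an integral, of mass at most $(1+2l)^2$, of terms $\|W_iP(X)W_j'\|_2$. The word and the types of the two factors no longer depend on $i,j$. For each such term,
\[
\sum_{i,j}\|W_iP(X)W_j'\|_2^2=\Tr\Big(P(X)^*\sum_iW_i^2\,P(X)\sum_jW_j'^2\Big)\le\Big\|\sum_iW_i^2\Big\|_2\Big\|\sum_jW_j'^2\Big\|_2 .
\]
The $W_i$ are independent, with $\|W_i\|\le2$ and $\E W_i^2\preceq4\E Z_i^2$. Hence
\[
\E\Big\|\sum_iW_i^2\Big\|_2^2\le\Big\|\sum_i\E W_i^2\Big\|_2^2+\sum_i\E\|W_i^2\|_2^2\le32n,
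\]
and the same holds for the $W_j'$. By Minkowski's inequality and $\int(1+|P|)^6d|\pi|\le1$, the last term contributes at most $C\rho^2R^2n$.
\end{proof}

Let $\Phi(X)\in\mathcal K$ be the array whose $(i,j)$ component, for $i\ne j$, is the function $(y,y')\mapsto D^2F(X)[y,y']$.

\begin{lemma}\label{lem:hyp}
The function $F(X)$ of the summands satisfies \eqref{eq:hyp} with $\eta=C\delta$. Moreover,
\begin{equation}\label{eq:V0Phi}
\big|\sqrt{V_0}-\tn{\Phi(X)}\big|\le C\delta .
\end{equation}
\end{lemma}

\begin{proof}
The function $\nabla_i\nabla_jF$ is obtained from $\Delta_{ij}$ by centering in both arguments. Centering is a contraction in $L^2$ and fixes bilinear functions. Lemma \ref{lem:second} thus gives $\E\|\nabla^2F-\Phi(X)\|^2\le C\delta^2$. Together with \eqref{eq:V0}, this proves \eqref{eq:V0Phi}.

Similarly, $d_{ij}(y)$ is $\Delta_{ij}(y,Z_j)-\Delta_{ij}(y,Z_j')$ centered in $y$. So for $i\ne j$,
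\[
d_{ij}(y)=D^2F(X)[y,Z_j-Z_j']+r_{ij}(y),\qquad \E\sum_{i\ne j}\int r_{ij}^2\,d\mu_i\le C\delta^2 .
\]
Put $\tilde\Gamma=2\Gamma(Z)+2\Gamma(Z')$. By \eqref{eq:deriv}, every Hermitian $B$ satisfies
\[
\sum_jD^2F(X)[B,Z_j-Z_j']^2\le\tilde\Gamma\|B\|_2^2 .
\]

Given $\theta\in\mathcal H$ with $\|\theta\|\le1$, let $B_i=\int\theta_i(y)\,y\,\mu_i(dy)$ and $B=\sum_iB_i$. By duality, $\|B\|_2\le v$ and $\|B_j\|_2\le v\|\theta_j\|$. Therefore
\[
\sum_jD^2F(X)[B-B_j,Z_j-Z_j']^2\le2v^2\tilde\Gamma+8v^2\rho^2 .
\]
This bound does not depend on $\theta$, and its expectation is at most $C\kappa^4$. The contribution of the $r_{ij}$ is bounded by Cauchy--Schwarz. This proves the first condition in \eqref{eq:hyp}.

For the second condition, we have
\[
\sum_jd_{ij}(y)^2\le32\kappa^2\rho^2+2(\tilde\Gamma-16\kappa^2)_+\|y\|_2^2+2\sum_{j\ne i}r_{ij}(y)^2 .
\]
The first term is at most $32\delta^2$. By Lemma \ref{lem:gram}, $\E(\tilde\Gamma-16\kappa^2)_+\sum_i\E\|Z_i\|_2^2\le4\rho^2v^2\le4\delta^2$. The last term was bounded above.
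\end{proof}

\section{Comparison with the Gaussian Model}\label{sec:comp}

It remains to compare $H$ with $\Lambda$ and $\tn{\Phi(X)}$ with $\sqrt V$. Both comparisons follow from one proposition. Its bound does not involve the dimension, so we can apply it to operators acting on spaces of matrices. Its assertion about means is of the type proved in \cite{BvH,Tro26}.

A \emph{vector word} is a word in an $N\times N$ matrix whose last factor is a vector of norm at most one, and whose first factor is a contraction from $\C^N$ to a fixed finite-dimensional Hilbert space. For the Gaussian model we define
\[
\tn{\Psi(G)}^2=\int_0^1(1-t)\,\E\langle\Psi(G),\Psi(G^t)\rangle\,dt,
\]
where $G^t-A=t(G-A)+\sqrt{1-t^2}\,(G'-A)$ and $G'$ is an independent copy of $G$.

\begin{proposition}\label{prop:comp}
Let $X$ be an independent sum of any dimension $N$. Let $\Psi=\int P\,\pi(dP)$ be a mixture of vector words with $\int(1+|P|)^3d|\pi|\le1$. Then
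\[
\|\E\Psi(X)-\E\Psi(G)\|\le CR,\qquad\big|\tn{\Psi(X)}-\tn{\Psi(G)}\big|\le CR .
\]
\end{proposition}

The following lemma handles words from which one summand has been removed. Put $K_i=(\E Z_i^2)^{1/2}$, so that $\|K_i\|\le R$ and $\sum_iK_i^2\preceq I$.

\begin{lemma}\label{lem:absorb}
Let $X=A+\sum_iX_i$, where the $X_i$ are Hermitian functions of independent blocks of variables and $\E X_i^2=K_i^2$. Put $X_{(i)}=X-X_i$. Let $\Theta,\Theta_1,\dots,\Theta_m$ be bounded random vectors, with $\Theta_i$ a function of the blocks other than the $i$th. Then every word with $R|P|\le1/2$ satisfies
\[
\Big(\sum_i\E\|K_iP(X_{(i)})\Theta_i\|^2\Big)^{1/2}\le2\|\Theta\|_{L^2}+2R\Big(\sum_i\|\Theta_i-\Theta\|_{L^2}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $a<\infty$ be the supremum of the left side over all such words. By \eqref{eq:duhamel},
\[
P(X_{(i)})\Theta_i=P(X)\Theta+P(X)(\Theta_i-\Theta)-\int_0^{|P|}P_s^-(X)\,X_i\,P_s^+(X_{(i)})\Theta_i\,ds .
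\]
We have $\sum_i\|K_iP(X)\Theta\|^2\le\|\Theta\|^2$. By independence, $\E\|X_iP_s^+(X_{(i)})\Theta_i\|^2=\E\|K_iP_s^+(X_{(i)})\Theta_i\|^2$. Minkowski's inequality now gives
\[
a\le\|\Theta\|_{L^2}+R\Big(\sum_i\|\Theta_i-\Theta\|_{L^2}^2\Big)^{1/2}+\frac a2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
\emph{Step 1: reduction to doubling.} Let $\tilde X=A+\sum_i(Z_i'+Z_i'')/\sqrt2$. We regard it as an independent sum with $2m$ summands, each bounded by $R/\sqrt2$. It suffices to prove both bounds with $\tilde X$ in place of $G$.

Indeed, the errors of repeated doubling then form a geometric series. Moreover,
\[
\E\|T_{\sqrt t}\Psi(X)\|^2=\E\langle\Psi(X),\Psi(X^t)\rangle,
\]
where $X^t$ is obtained by resampling each summand independently with probability $1-t$. Under repeated doubling, $(X,X^t)$ converges in law to $(G,G^t)$ by the finite-dimensional central limit theorem. Since $\Psi$ is bounded and continuous, both quantities converge to their Gaussian values.

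The words with $R|P|>1/2$ have total mass at most $2R$. Discarding them changes $\Psi$ by at most $2R$ uniformly, so we assume that there are none.

\emph{Step 2: hybrid models.} For $\tau\in\{0,1\}^m$, define the $i$th block to be $Z_i$ if $\tau_i=0$, and $(Z_i',Z_i'')$ if $\tau_i=1$. Accordingly, let $X_i$ be $Z_i$ or $(Z_i'+Z_i'')/\sqrt2$, and put $X^\tau=A+\sum_iX_i$. Fix $t\in[0,1]$. Let $T=T_{\sqrt t}$ act on all the individual variables in the blocks, and let $\E_i$ now integrate over the $i$th block. Define
\[
\varphi=T\Psi(X^\tau),\qquad c_\tau(t)=\E\|\varphi\|^2,\qquad \mathcal D_\tau=\sum_i\E\|\varphi-\E_i\varphi\|^2 .
\]
A set $I$ of variables meets at most $|I|$ blocks. The Hoeffding decomposition therefore gives $\mathcal D_\tau\le tc_\tau'(t)$. Write $\tau^{i,a}$ for $\tau$ with its $i$th coordinate set to $a$. We claim that, for every $\tau$,
\begin{equation}\label{eq:claim}
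\Big|\sum_i\big(c_{\tau^{i,1}}-c_{\tau^{i,0}}\big)\Big|\le CR\big(\sqrt{c_\tau}+\sqrt{\mathcal D_\tau}+R\big).
\end{equation}

Put $X_{(i)}=X^\tau-X_i$. Let $Y_i^a$ be a fresh summand of type $a\in\{0,1\}$. The two types are centered, have the same covariance, and are bounded by $2R$. Expand
\[
\Psi(X_{(i)}+y)=\Psi(X_{(i)})+D\Psi(X_{(i)})[y]+e_i(y),\qquad e_i(y)=\tfrac12D^2\Psi(X_{(i)})[y,y]+k_i(y).
\]
Apply the first form of \eqref{eq:duhamel} to a word $P$, and then the second form to its left piece. This shows that the contribution of $P$ to $e_i(y)$ is an integral, of mass $|P|^2/2$, of products
\[
P_0(X_{(i)})\,y\,P_1(X_{(i)}+y)\,y\,P_2(X_{(i)}).
\]
Its contribution to $k_i(y)$ is the same integral with the middle word replaced by $P_1(X_{(i)}+y)-P_1(X_{(i)})$. This difference has norm at most $|P|\|y\|$. The outer words do not involve $y$, so Lemma \ref{lem:absorb} applies to them.

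Applying it to $P_2$, with a constant vector, gives
\begin{equation}\label{eq:e}
\sum_i\epsilon_i^2\le CR^2,\qquad\text{where }\epsilon_i=\|e_i(Y_i^0)\|_{L^2}+\|e_i(Y_i^1)\|_{L^2}.
\end{equation}
Applying it to both $P_2$ and $P_0^*$, and using Cauchy--Schwarz, gives
\begin{equation}\label{eq:k}
\sum_i\E|\langle\Theta_i,k_i(Y_i^a)\rangle|\le CR\Big(\|\Theta\|_{L^2}+R\Big(\sum_i\|\Theta_i-\Theta\|_{L^2}^2\Big)^{1/2}\Big)
\end{equation}
for any $\Theta,\Theta_i$ as in that lemma with values in the target space of $\Psi$.

Let $T_{(i)}$ be the part of $T$ acting on the blocks other than the $i$th. Put $m_i^a=T_{(i)}\E_Y\Psi(X_{(i)}+Y_i^a)$, where $\E_Y$ integrates over the fresh summand. By orthogonality,
\[
c_{\tau^{i,a}}=\E\|m_i^a\|^2+(\nu_i^a)^2,
\]
where $\nu_i^a$ is the value of $\|\varphi-\E_i\varphi\|_{L^2}$ in the model $\tau^{i,a}$. For either type, the noise operator of the $i$th block multiplies linear functions of the summand by $\sqrt t$. Hence $\nu_i^a$ differs by at most $\|e_i(Y_i^a)\|_{L^2}$ from
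\[
\sqrt t\,\|T_{(i)}D\Psi(X_{(i)})[Y_i^a]\|_{L^2}.
\]
This quantity does not depend on $a$. So $|\nu_i^1-\nu_i^0|\le\epsilon_i$. Since $\sum_i(\nu_i^{\tau_i})^2=\mathcal D_\tau$, \eqref{eq:e} gives
\[
\sum_i\big|(\nu_i^1)^2-(\nu_i^0)^2\big|\le CR\big(\sqrt{\mathcal D_\tau}+R\big).
\]

For the other term, the first two moments of $Y_i^0$ and $Y_i^1$ agree and $T_{(i)}$ is self-adjoint. Therefore
\[
\E\|m_i^1\|^2-\E\|m_i^0\|^2=\operatorname{Re}\E\langle\Theta_i,k_i(Y_i^1)-k_i(Y_i^0)\rangle,\qquad\Theta_i=T_{(i)}(m_i^0+m_i^1)=T(m_i^0+m_i^1).
\]
Take $\Theta=2T\varphi$, so that $\|\Theta\|_{L^2}\le2\sqrt{c_\tau}$. We have $m_i^{\tau_i}=\E_i\varphi$ and $\|m_i^1-m_i^0\|_{L^2}\le\epsilon_i$. Hence
\[
\|\Theta_i-\Theta\|_{L^2}\le2\|\varphi-\E_i\varphi\|_{L^2}+\epsilon_i .
\]
Now \eqref{eq:k} completes the proof of \eqref{eq:claim}.

\emph{Step 3: integration.} Let the $\tau_i$ be independent Bernoulli variables with mean $s$, and put $c(s,t)=\E_\tau c_\tau(t)$. Russo's formula, \eqref{eq:claim} and Jensen's inequality give
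\begin{equation}\label{eq:pde}
|\partial_sc|\le CR\big(\sqrt c+\sqrt{t\,\partial_tc}+R\big).
\end{equation}
Let $\mathcal V(s)=\int_0^1(1-t)c\,dt$. Integration by parts gives $\int_0^1(1-t)^2\partial_tc\,dt\le2\mathcal V$. Multiplying \eqref{eq:pde} by $1-t$ and using Cauchy--Schwarz, we obtain
\[
|\mathcal V'|\le CR\sqrt{\mathcal V+R^2}.
\]
Hence $|\sqrt{\mathcal V(1)}-\sqrt{\mathcal V(0)}|\le CR$, which is the second bound.

For the first bound, apply \eqref{eq:pde} at $t=0$ to $(\Psi-\E\Psi(X))/2$. This is allowed because a constant vector of norm at most one is a vector word of length zero. Then $c(0,0)=0$ and $|\partial_sc|\le CR(\sqrt c+R)$. Thus $\|\E\Psi(\tilde X)-\E\Psi(X)\|=2\sqrt{c(1,0)}\le CR$.
\end{proof}

We now apply this to the derivatives of $F$. Write $G_i=\sum_{a\in I_i}\xi_aA_a$, with independent standard normal $\xi_a$, deterministic Hermitian $A_a$, and disjoint finite sets $I_i$. Write $a\sim b$ if $a$ and $b$ lie in the same $I_i$. Every bilinear form $\beta$ satisfies
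\begin{equation}\label{eq:iso}
\iint|\beta(y,y')|^2\mu_i(dy)\mu_j(dy')=\sum_{a\in I_i,\,b\in I_j}|\beta(A_a,A_b)|^2 .
\end{equation}
So $\Phi(X)$ can be identified isometrically with the array $(D^2F(X)[A_a,A_b])_{a\not\sim b}$.

\begin{lemma}\label{lem:derivs}
There is a matrix $B$ with $\|B\|\le CR$ such that, for all Hermitian $y$,
\[
\E\,DF(X)[y]-\E\,DF(G)[y]=\Tr By,\qquad\big|\E\,D^2F(X)[y,y]-\E\,D^2F(G)[y,y]\big|\le CR\|y\|_2^2 .
\]
Moreover, $\big|\tn{\Phi(X)}-\tn{\Phi(G)}\big|\le CvR\sqrt n$.
\end{lemma}

\begin{proof}
We have $DF(X)[y]=\Tr(\mathcal N(X)y)$, where $\mathcal N$ is a mixture of words. Applying Proposition \ref{prop:comp} to $\mathcal N(X)x$, for each unit vector $x$, gives the first claim.

Next, $D^2F(X)[y,y']=\Tr(y'\mathcal L_X(y))$, where $\mathcal L_X$ is a mixture of maps $y\mapsto P(X)yP'(X)$. A word of length $l$ in $F$ contributes mass $l^2$, with $|P|+|P'|=l$. Let $\mathcal M$ be the space of $n\times n$ matrices with the norm $\|\cdot\|_2$. Let $\hat X$ act on $\mathcal M\oplus\mathcal M$ by $(y,y')\mapsto(Xy,y'X)$. Then $\hat X$ is an independent sum satisfying \eqref{eq:norm} with the same $R$, and its Gaussian model is $\hat G$. Left and right multiplication by $e^{\ii tX}$ are the two diagonal blocks of $e^{\ii t\hat X}$. So $y\mapsto P(X)yP'(X)$ is a word of length $l$ in $\hat X$. Proposition \ref{prop:comp} gives
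\[
\|\E\mathcal L_X(y)-\E\mathcal L_G(y)\|_2\le CR\|y\|_2,
\]
which proves the second claim.

Finally, $\Phi(X)$ is obtained as follows. Start from the vector $(A_a)_a\in\bigoplus_a\mathcal M$, whose norm is at most $\sqrt n$. Apply $\mathcal L_X$ to each coordinate. Then apply the map $(B_a)_a\mapsto(\Tr A_bB_a)_{a\not\sim b}$, whose norm is at most $v$. Hence $\Phi$ is $v\sqrt n$ times a mixture of vector words in a direct sum of copies of $\hat X$, and this mixture satisfies the hypothesis of Proposition \ref{prop:comp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first compare $V_0$ and $V$. Write $F_{ab}=D^2F[A_a,A_b]$. The Hermite expansion gives the Gaussian analogue of \eqref{eq:V0}:
\[
\Var F(G)=\sum_a\big(\E\,DF(G)[A_a]\big)^2+\int_0^1(1-t)\sum_{a,b}\E\,F_{ab}(G)F_{ab}(G^t)\,dt .
\]
On the other hand,
\[
\sum_i\Var q_i(G_i)=\sum_a\big(\E\,DF(G)[A_a]\big)^2+\tfrac12\sum_{a\sim b}\big(\E F_{ab}(G)\big)^2 .
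\]
The covariance of $F_{ab}(G)$ and $F_{ab}(G^t)$ lies between $0$ and $\Var F_{ab}(G)$. Subtracting the two identities, we get
\[
0\le V-\tn{\Phi(G)}^2\le\sum_{a\sim b}\Var F_{ab}(G).
\]
In particular $V\ge0$. The Gaussian Poincar\'e inequality and \eqref{eq:deriv} give $\Var D^2F(G)[y,y']\le v^2\|y\|_2^2\|y'\|^2$. By \eqref{eq:iso} with $j=i$, the right side above is therefore at most $v^2R^2n$. Combining this with \eqref{eq:V0Phi} and Lemma \ref{lem:derivs} gives
\begin{equation}\label{eq:VV}
\big|\sqrt{V_0}-\sqrt V\big|\le C\delta .
\end{equation}

Next we compare $H$ and $\Lambda$. Put $X_{(i)}=X-Z_i$. Up to an additive constant, $h_i(y)=\E F(X_{(i)}+y)$. For $y$ in the support of $Z_i$, Taylor's formula and \eqref{eq:deriv} give
\[
h_i(y)=\text{const}+\E\,DF(X_{(i)})[y]+\tfrac12\E\,D^2F(X_{(i)})[y,y]+O(\rho R\|y\|_2).
\]
Replacing $X_{(i)}$ by $X$ in either derivative also costs $O(\rho R\|y\|_2)$. For the first derivative this uses $\E\,D^2F(X_{(i)})[y,Z_i]=0$. Lemma \ref{lem:derivs} then yields
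\[
h_i(y)-q_i(y)=\text{const}+\Tr By+O(\rho R\|y\|_2),\qquad\|B\|_2\le CR\sqrt n,
\]
with the same $B$ for every $i$. Summing the variances, we obtain
\begin{equation}\label{eq:HL}
\E(H-\Lambda)^2\le C(v^2+\rho^2)R^2n\le C\delta^2 .
\end{equation}

By \eqref{eq:VV} and \eqref{eq:HL}, the variables $H+\sqrt{V_0}\xi$ and $\Lambda+\sqrt V\xi$ differ by at most $C\delta$ in $L^2$. The first has standard deviation $\sigma$, so \eqref{eq:mainvar} follows. For \eqref{eq:mainlaw}, apply Proposition \ref{prop:clt} to $F/\sigma$, with $\eta=C\delta/\sigma$ by Lemma \ref{lem:hyp}. Then use $|g'|\le1$ and the same $L^2$ bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
By \eqref{eq:deriv}, the quadratic part of $q_i(Z_i)$ is at most $L\rho^2\le L\delta$ in modulus. So the independent summands of $\Lambda/\sigma$ are uniformly $o(1)$. By \eqref{eq:mainvar}, $(\Var\Lambda+V)/\sigma^2\to1$. Lindeberg's theorem gives $(\Lambda+\sqrt V\xi)/\sigma\to N(0,1)$, and \eqref{eq:mainlaw} transfers this to $F(X)$. If $A=0$ and $f$ is even, then $\E f'(G)=0$ because $G$ and $-G$ have the same law.
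\end{proof}

\section{Fluctuations for Patterned Matrices with Sub-Gaussian Entries}\label{sec:pattern}

In this section constants may depend on $p$, $K$ and $\gamma$. We call a quantity \emph{negligible} if it is $O(n^{-D})$ for every $D$.

We use two properties of the patterns. First, a class has at most two entries in each row and each column. Second, if $(a,c)$ has label $\ell$, then modulo $n$
\begin{equation}\label{eq:step}
c\equiv a\pm\ell\quad\text{in the first three models},\qquad c\equiv\ell-a\quad\text{in the last two}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pattern}]
\emph{Truncation.} The event $\max|x_{ac}|\le\log n$ fails with negligible probability, and conditioning on it preserves the independence of the classes. By Cauchy--Schwarz, the conditioning changes the mean and variance of $W_n$, and the means of the entries, by negligible amounts. Recentering the entries then changes $W_n$ negligibly. So we may assume that the entries are centered and bounded by $b=2\log n$.

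\emph{Reduction to a smooth statistic.} Let $Y^{(i)}$ be the part of $Y_n$ in the $i$th class. Set
\[
X=\frac1{2b}\begin{bmatrix}0&Y_n\\Y_n^T&0\end{bmatrix},\qquad J=\begin{bmatrix}0&0\\I&0\end{bmatrix},
\]
and let $Z_i$ be built from $Y^{(i)}$ in the same way. By the first property and Cauchy--Schwarz, $\sum_i\|Y^{(i)}x\|^2\le2b^2\|x\|^2$ for every vector $x$, and likewise for the transposes. Also $\|Y^{(i)}\|\le2b/\sqrt n$ and $\|Y^{(i)}\|_2^2\le2b^2$. So \eqref{eq:norm} holds with $R=n^{-1/2}$, and $\rho\le1$. The $Z_i$ have disjoint supports, so we may take $\kappa=1$. Since $X$ has dimension $2n$, we get $\delta\le3$.

Fix a real $\chi_0\in C_c^\infty$ with $\chi_0(x)=x$ on $[-1,1]$, and put $\chi(x)=\log n\cdot\chi_0(x/\log n)$. Then
\[
F(X)=(2b)^p\operatorname{Re}\Tr(\chi(X)J)^p
\]
is a smooth statistic of weight $L=O((\log n)^{2p})$. It equals $W_n$ when $\|X\|<\log n$. This event fails with negligible probability by the matrix Bernstein bound, as does the same event for $G$. Both $F(X)$ and $W_n$ are polynomially bounded. It thus suffices to treat $F(X)$, and \eqref{eq:varcond} says that $L\delta=o(\sigma)$.

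\emph{The linear terms.} Let $Y_G$ be the centered Gaussian matrix with the covariance of $Y_n$. Up to a negligible error, the linear part of $q_i(Z_i)$ is
\[
p\Tr\big(\E[Y_G^{p-1}]\,Y^{(i)}\big).
\]
For even $p$ this vanishes, and Corollary \ref{cor:clt} applies.

Now let $p=2k+1$. By Wick's formula, $(\E Y_G^{2k})_{ac}$ is a sum over pairings of $2k$ steps and over paths from $a$ to $c$ in which paired steps have equal labels. Each term has modulus at most $b^{2k}n^{-k}$. Fix the pairing and the signs in \eqref{eq:step}. The path is then determined by $k$ labels $\ell_1,\dots,\ell_k$, and
\[
c-a\equiv\sum_j\varepsilon_j\ell_j\pmod n\qquad\text{with fixed }\varepsilon_j\in\{0,2,-2\}.
\]
If $c\ne a$, some $\varepsilon_j$ is nonzero, and the other labels leave at most four choices for $\ell_j$. So the diagonal entries of $\E Y_G^{2k}$ are $O(b^{2k})$, and the other entries are $O(b^{2k}/n)$.

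A class other than the main diagonal has at most $2n$ entries, and at most two of them are diagonal. Its linear term is therefore $O(b^pn^{-1/2})$. In the last two models this covers every class, and Corollary \ref{cor:clt} applies again.

In the first three models one summand of $\Lambda$ remains. Up to $O(L)$, it is a linear form in the main diagonal with polynomially bounded coefficients. By assumption it is Gaussian, up to the negligible effect of the truncation. It is independent of the other summands, which are uniformly $o(\sigma)$. Hence $(\Lambda+\sqrt V\xi)/\sigma\to N(0,1)$ as before, and \eqref{eq:mainlaw} finishes the proof of convergence.

\emph{The variance bound.} We return to the original entries and prove the last assertion. Call a closed path of length $p$ \emph{good} if its steps lie in $p$ distinct classes. The Hoeffding component of $W_n$ of order $p$, with respect to the classes, is exactly the sum over good paths. Let $N_I$ be the number of good paths whose set of classes is $I$. By orthogonality and the lower bound on the covariances,
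\[
\Var W_n\ge n^{-p}\gamma^p\sum_IN_I^2 .
\]
Since $p\ge3$, any two steps have an endpoint that they do not share. Requiring the two steps to lie in one class leaves at most two choices for that endpoint. So $\sum_IN_I=n^p-O(n^{p-1})$.

By \eqref{eq:step}, the labels of a closed path satisfy $\sum_j\pm\ell_j\equiv0\pmod n$ for some choice of signs. In the last two models this uses that $p$ is even. Hence only $O(n^{p-1})$ sets $I$ occur. Cauchy--Schwarz gives $\sum_IN_I^2\ge cn^{p+1}$ for large $n$, so $\Var W_n\ge cn$ for some $c>0$.
\end{proof}

\section{The Limits of Universality}\label{sec:limits}

\subsection{The Variance Condition}

A diverging variance is not enough in Theorem \ref{thm:pattern}, even for symmetric entries of variance one.

\begin{example}\label{ex:poisson}
Let $n$ be odd. Take an ordinary symmetric circulant matrix whose $k$th class has the common value
\[
x_k=\varepsilon_k\sqrt{1+(\beta_k-1/n)\log n}.
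\]
Here the $\varepsilon_k$ are uniform signs, the $\beta_k$ are Bernoulli variables with mean $1/n$, and all are independent. Then $\E x_k^2=1$ and $\E e^{x_k^2}\le2e$, so the entries are uniformly sub-Gaussian. We have $\Tr Y_n^2=x_0^2+2\sum_{k=1}^{(n-1)/2}x_k^2$. Its variance is asymptotic to $2\log^2n$, and
\[
\frac{\Tr Y_n^2-n}{2\log n}\to\mathrm{Poisson}(1/2)-1/2\quad\text{in distribution}.
\]
\end{example}

\subsection{The Error Parameter}

The parameter $\delta$ cannot be replaced by $o(\delta)$ in either assertion of Theorem \ref{thm:main}. The first example concerns \eqref{eq:mainlaw} for matrices with independent diagonals.

\begin{example}
Let $n$ be odd, and let $Y_n$ be a generalized circulant matrix with sign entries. Let the classes with labels $1$ and $-1$ be constant, with values $\varepsilon$ and $\varepsilon'$, and let all other entries be independent. Then
\[
\Tr Y_n^2-1\to2\varepsilon\varepsilon'+N(0,2)\quad\text{in distribution},
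\]
with independent terms. This limit is not Gaussian.

Here $\|Y_n\|$ and $\|Y_G\|$ are bounded by a constant outside an event of exponentially small probability. So we can take $b=1$ and a fixed cutoff $\chi$ in Section \ref{sec:pattern}, and $L$, $\delta$ and $\sigma$ all have order one. Each $\Tr(Y^{(i)})^2$ is deterministic, so $\Lambda\to0$. Thus $\Lambda+\sqrt V\xi$ is asymptotically Gaussian, and the left side of \eqref{eq:mainlaw} stays away from zero for a suitable $g$.
\end{example}

The second example shows that the term $\kappa R\sqrt n$ is needed in \eqref{eq:mainvar}.

\begin{example}
Let $x$ be bounded and centered, with $\E x^2=1$ and $\E x^3\ne0$. Let $X$ be diagonal with $X_{aa}=k^{-1/2}\sum_{j\le k}x_{aj}$, where the $x_{aj}$ are independent copies of $x$. View $X$ as a sum of $nk$ matrices. Then $\kappa$ can be taken constant and $R$ of order $k^{-1/2}$.

Take $F(X)=\Tr(\cos X+\sin X)$. For fixed $t$,
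\[
\E e^{\ii tX_{aa}}=e^{-t^2/2}\Big(1-\frac{\ii t^3\,\E x^3}{6\sqrt k}\Big)+O(1/k).
\]
Together with Remark \ref{rem:series}, this gives
\[
\sigma^2-\Var\Lambda-V=n\Big(\frac{4(e^{-1}-e^{-2})\,\E x^3}{3\sqrt k}+O(1/k)\Big).
\]
Since $\sigma^2$ has order $n$, both sides of \eqref{eq:mainvar} have order $\sqrt{n/k}$ when $k\le n$ is large.
\end{example}

At the scale $\delta$ itself other limits occur, and Theorem \ref{thm:main} does not classify them. The non-Gaussian limit for odd powers of Hankel matrices \cite{KMS22} lies at this scale, so the transition proposed for those statistics in \cite{Raj} is not addressed here.

\end{document}
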